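# HYPOTHESIS TESTING WITH FINITE QUANTUM MEMORY

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Independent identically distributed observations are to be summarized, as they arrive, in a quantum system with $D$ levels. The updating rule may vary with time. We ask what such a memory can learn, and how fast.

A memory with $M$ levels resolves any $M$ composite hypotheses that can be resolved with unlimited memory, provided the distributions involved have finite Kullback–Leibler divergence from some one distribution. Thus one qubit learns where one bit cannot. For two simple hypotheses whose likelihood ratios have finite third moments, the best error rate of one qubit is $1/n$ if the sample size $n$ is given in advance, and $n^{-1/2}$ if one algorithm must serve for all $n$.

For every two distinct distributions with Hellinger affinity at least $\frac12$, we find, up to absolute constants, the number of observations needed to make both errors at most $e^{-L}\le\frac18$. The lower bound holds for all $D$. It is attained when $D\ge C\log^*L$, with at most one qubit of the memory being quantum. For bounded likelihood ratios the number is of order $(L+L^2/D)/h^2$, where $h$ is the Hellinger distance and the constants now depend on the bound. It follows that the least error is
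$$\exp\{-\Theta(\min(n,\sqrt{Dn}\,))\},\qquad D\ge C\log^*n,$$
for any two distinct distributions with finite divergences, and for any two distinct finite-dimensional quantum states or channels with the same support.

**1. Introduction and discussion of quantum memory.** Cover [6] objected to measuring memory by the dimension of a statistic, since one real number can hold an entire sample. He required instead that the statistic take finitely many values and be updated by a time-varying rule. He showed that four values drive both probabilities of error to zero, and that two suffice if the likelihood ratio is unbounded in both directions. Koplowitz [11] showed that $M$ hypotheses about a coin require exactly $M+1$ values. The problem of the least error after $n$ observations was taken up in [7].

A quantum system lies between the two notions of memory that Cover compared. Its states form a continuum, so it need not round off. Yet a system with $D$ levels can reliably deliver only one of $D$ answers, so it cannot be used to hide the sample. We shall study Cover's questions for such a memory.

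A *$D$-level algorithm* consists of an initial $D\times D$ density matrix, a channel (completely positive trace-preserving map) $\Phi_{t,x}$ for each time $t$ and observation $x$, measurable in $x$, and a measurement for each time at which a decision may be required. The channel $\Phi_{t,X_t}$ is applied when $X_t$ is observed. As in [6], the time is available free of charge, and nothing else is carried from one observation to the next. Diagonal matrices give the randomized $D$-state algorithms. Since reading may disturb the memory, the probability of error at time $n$ refers to a single reading made at that time.

Consider simple hypotheses $H_0$ and $H_1$, under which the observations have laws $P\ne Q$ with densities $p,q$ with respect to a measure $\mu$. The average states of the memory satisfy $\rho_0=\sigma_0$ and
$$\rho_t=\int\Phi_{t,x}(\rho_{t-1})\,p(x)\,d\mu,\qquad \sigma_t=\int\Phi_{t,x}(\sigma_{t-1})\,q(x)\,d\mu.\tag{1.1}$$
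Let $\alpha_n,\beta_n$ be the probabilities of error under $H_0,H_1$, and put
$$e_n=\tfrac12(\alpha_n+\beta_n),\qquad h^2=1-\int\sqrt{pq}\,d\mu.$$

The following example shows that the quantum problem differs from the classical one. Write $|\theta\rangle=\cos\theta\,|\mathbf 0\rangle+\sin\theta\,|\mathbf 1\rangle$, and let
$$g=\frac{q-p}{q+p},\qquad \Delta=\int\frac{(p-q)^2}{2(p+q)}\,d\mu\ \ge h^2.\tag{1.2}$$
Then $E_Qg=\Delta=-E_Pg$ and $E_Pg^2+E_Qg^2=2\Delta$. Start a qubit at $|\pi/4\rangle$, turn it through the angle $\pi g(X_t)/(4\Delta n)$ at each of $n$ steps, and measure it. The final angle has mean $0$ under $H_0$ and $\pi/2$ under $H_1$. Each probability of error is at most the corresponding variance, so
$$\alpha_n+\beta_n\le\frac{\pi^2}{8\Delta n}\le\frac2{nh^2}.\tag{1.3}$$

The idea of accumulating evidence in small rotations is due to Aaronson and Drucker [1]. They used a qubit, with additional halting states, to show that the Hellman–Cover bound [9] for time-invariant machines fails for quantum machines. The gain can be large. With a fixed number of classical states, even a time-varying rule needs more than any power of $1/\epsilon$ tosses to distinguish coins of bias $\frac12\pm\epsilon$ [5]; see [4] for growing memories. By (1.3), a qubit needs only $O(\epsilon^{-2})$.

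One might therefore hope that a few qubits would restore the exponential convergence of the likelihood ratio test. The lower bounds known to us concern classical memory. Tay, Tsitsiklis and Win [14] showed that, with two states and finite divergences, $\log(1/e_n)=O(n^d)$ for every $d>\frac12$. Wu, Wang and Deng [15] showed that a $D$-state test of fixed power between two normal means has $\log(1/\alpha_n)=O(Dn/\log n)$. Their proof orders the states by likelihood ratio, a step that is not available for a quantum memory.

Section 2 shows that a quantum memory needs no working space beyond that occupied by the answer. Section 3 associates with a $D$-level memory a rational function of degree at most $D$, and uses it to rule out exponential convergence when the divergences are finite. Section 4 finds the rates for one qubit. Section 5 contains the main result, on the exchange between memory and observations.

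Logarithms are natural, and $\log^*x$ is the number of times the logarithm must be applied to bring $x$ to $1$ or below. The positive constants $c,C$ may change from line to line.

**2. Learning with a memory no larger than the answer.** The basic device is the following. Suppose a qubit holds a classical bit. Replace the value $0$ by $|\eta\rangle$ and the value $1$ by $|\pi/2-\eta\rangle$, where $\eta$ is small. Turn the qubit through an angle $\omega$, and measure it. Then
$$\Pr\{0\to1\}=\sin^2(\eta+\omega),\qquad \Pr\{1\to0\}=\sin^2(\eta-\omega).\tag{2.1}$$
If $\omega=\pm\eta$, one transition is cancelled and the other survives. The old bit remains readable, with small error, throughout. The same qubit thus holds the current decision and conducts the next experiment.

Let $H_1,\dots,H_M$ be disjoint nonempty sets of probability measures on a measurable space. A sequence of decisions *resolves* them if, for every $j$ and every $P\in H_j$, the probability of deciding $H_j$ tends to one.

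**THEOREM 1.** *The following are equivalent.*

(a) *The hypotheses are resolved by an algorithm whose memory has finitely many levels at each time, their number being allowed to grow arbitrarily.*

(b) *They are resolved by a sequence of possibly randomized tests, the $k$th of which sees $X_1,\dots,X_k$ only through a finite measurable partition of the sample space, depending on $k$.*

(c) *They are resolved by an $M$-level algorithm.*

*Suppose also that every $P\in\bigcup H_j$ has finite Kullback–Leibler divergence from one probability measure $\nu$. Then these conditions hold whenever any sequence of tests resolves the hypotheses.*

Fewer than $M$ levels never suffice. For a measurement $\{E_j\}$ and any $M$ states $\omega_j$, we have $\sum\operatorname{tr}E_j\omega_j\le\sum\operatorname{tr}E_j=D$.

PROOF. Clearly (c) implies (a). Assume (a). The channels between two finite-dimensional systems form a compact set. For $t\le k$ we may therefore approximate $x\mapsto\Phi_{t,x}$ uniformly, within $k^{-2}$ in the norm induced by the trace norm, by a measurable map with finitely many values. The decision probabilities at time $k$ change by at most $1/k$. This gives (b).

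Assume (b). We first produce angles that depend polynomially on $P$. The use of commutators for this purpose is familiar from computation with few registers [3] and from the control of spin ensembles [12].

Let $\mathfrak s$ be the space of traceless skew-Hermitian $2\times2$ matrices. Call a bounded real function $f(P)$ *attainable* if the following holds for each $A\in\mathfrak s$. There are fixed $A_1,\dots,A_s\in\mathfrak s$ and measurable real functions $g_1,\dots,g_s$, depending on $\eta$ and tending uniformly to zero with $\eta$, such that
$$\prod_{i=1}^s\exp\{(E_Pg_i)A_i\}=I+\eta f(P)A+o(\eta)\tag{2.2}$$
uniformly in $P$.

The probability of a fixed event is attainable with $s=1$. Linear combinations of attainable functions are attainable by concatenation. For a product $f_1f_2$, write $A=[B_1,B_2]$ with $B_1,B_2\in\mathfrak s$, as is always possible. Take products $U_i=I+\sqrt\eta f_iB_i+o(\sqrt\eta)$ of the form (2.2). Their exact inverses have the same form, and
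$$U_1U_2U_1^{-1}U_2^{-1}=I+[U_1-I,U_2-I]\,U_1^{-1}U_2^{-1}=I+\eta f_1f_2A+o(\eta).$$
Hence every polynomial in the probabilities of finitely many events is attainable.

To carry out a factor of (2.2), apply $\exp\{g_i(X_t)A_i/m\}$ for $m=\lceil\eta^{-2}\rceil$ successive observations. This replaces $E_Pg_i$ by a sample mean, whose mean square error is $o(\eta^2)$. Take $A$ to be the generator of the rotations $|\theta\rangle\mapsto|\theta+\omega\rangle$. We obtain a block of observations whose total unitary $U$ satisfies $E\|U-e^{\eta f(P)A}\|^2=o(\eta^2)$, and all of whose partial products are $I+o(1)$. Preparing and measuring as in (2.1) gives, uniformly in $P$,
$$\Pr\{0\to1\}=\eta^2(1+f(P))^2+o(\eta^2),\qquad \Pr\{1\to0\}=\eta^2(1-f(P))^2+o(\eta^2).\tag{2.3}$$

Let $f_k^j(P)$ be the probability that the $k$th test in (b) decides $H_j$. It is a polynomial of the kind just considered. Between blocks, the memory will be in one of $M$ basis states, and the decision is always read in this basis. An $(i,j)$ block performs the operation above on the span of the $i$th and $j$th basis states, with $f=f_k^j-f_k^i$. It leaves the other basis states alone. A *round* consists of one block for each pair $i<j$.

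Choose $\eta_k\le1/k$ so small that the remainders in (2.3) are at most $\eta_k^2/k$, and that a reading at any point of a block differs from the initial value with probability at most $1/k$. For $k=1,2,\dots$ in turn, perform $\lceil\eta_k^{-2}\rceil$ rounds.

Fix $P\in H_j$. Then $f_k^j(P)-f_k^i(P)\to1$ for every $i\ne j$. By (2.3), a round started at $j$ ends elsewhere with probability at most $\epsilon_k\eta_k^2$, where $\epsilon_k\to0$. A round started at $i\ne j$ ends at $j$ with probability $(4+o(1))\eta_k^2$. For large $k$, the errors $e$ and $\tilde e$ before and after a round therefore satisfy
$$\tilde e\le(1-\eta_k^2)e+\epsilon_k\eta_k^2.$$
The sum of $\eta_k^2$ over all rounds diverges, so these errors tend to zero. Within a round the error is larger by at most $M^2/k$. This proves (c).

For the last assertion, let $\varphi_k(x_1,\dots,x_k)$ be the vector of decision probabilities of a resolving test. Choose a finite partition of the sample space such that the conditional expectation $\tilde\varphi_k$ of $\varphi_k$, given the product partition, is within $e^{-k^2}/k$ of $\varphi_k$ in $L^1(\nu^k)$. Then
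$$E_P\|\varphi_k-\tilde\varphi_k\|_1\le 2k\,P\{dP/d\nu>e^k\}+1/k.$$
This tends to zero because $E_P\log^+(dP/d\nu)<\infty$. Thus (b) holds. ∎

EXAMPLE 1. The divergence condition holds for all distributions on a finite alphabet, and for all nondegenerate normal distributions on the line. One qubit therefore resolves whether the bias of a coin lies above or below a given value. It also resolves whether the bias is rational, apart from the exceptional null set of irrationals in the eight-state test of Hirschler and Cover [10]. The tests of [6] and [10] converge with probability one, whereas Theorem 1 concerns the probability of error.

**3. A bound for every finite memory.** We return to simple hypotheses. The *parallel sum* of positive semidefinite matrices $A,B$ (Anderson and Duffin [2]) is the matrix $A:B$ defined by
$$z^*(A:B)z=\inf_{z_0+z_1=z}\,(z_0^*Az_0+z_1^*Bz_1).\tag{3.1}$$
For numbers, $a:b=ab/(a+b)$, with $0:0=0$. For a pair of memory states $\rho,\sigma$ and real $u$, define
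$$F(u)=\operatorname{tr}(\rho:e^u\sigma).$$
For the observations, define
$$K(u)=\int\frac{(1+e^u)pq}{p+e^uq}\,d\mu,\qquad V=\int\min(p,q)\,d\mu.\tag{3.2}$$
The first integrand is a weighted harmonic mean of $p$ and $q$. Hence $V\le K(u)\le1$.

The representation in the following lemma is Matsumoto's reverse test [13], and the monotonicity (3.4) is standard. We shall exploit the fact that the number of terms remains at most $D$ after every observation.

**LEMMA.** *Let $\rho,\sigma$ be $D\times D$ density matrices.*

(i) *There are linearly independent unit vectors $v_i$, at most $D$ in number, and probability vectors $(a_i),(b_i)$ such that*
$$\rho=\sum a_iv_iv_i^*,\qquad\sigma=\sum b_iv_iv_i^*,\qquad F(u)=\sum(a_i:e^ub_i).$$

(ii) *If a measurement distinguishes $\rho$ from $\sigma$ with errors $\alpha,\beta$, then $F(u)\le\alpha+e^u\beta$.*

(iii) *Suppose $F\not\equiv0$, and put $u_i=\log(a_i/b_i)$ for those $i$ with $a_ib_i>0$. After one step of (1.1), the new function $\tilde F$ satisfies*
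$$\tilde F(u)\ge F(u)\min_iK(u-u_i).$$

PROOF. Let $T=\rho+\sigma$. On its support, $T^{-1/2}\rho T^{-1/2}$ and $T^{-1/2}\sigma T^{-1/2}$ sum to the identity, and so have a common orthonormal eigenbasis. Applying $T^{1/2}$ and normalizing gives the $v_i$. By independence, the numbers $v_i^*z_0$ in (3.1) can be chosen separately. Therefore, for $s,t\ge0$,
$$(s\rho):(t\sigma)=\sum(sa_i:tb_i)\,v_iv_i^*.\tag{3.3}$$
This proves (i).

Write a channel as $\Phi(A)=\sum G_jAG_j^*$. If $z=z_0+z_1$, apply (3.1) to each $G_j^*z$ and sum, obtaining
$$z^*\Phi(A:B)z\le z_0^*\Phi(A)z_0+z_1^*\Phi(B)z_1.\tag{3.4}$$
In particular, a channel cannot decrease $F$. A measurement is a channel, so
$$F(u)\le\big(\alpha:e^u(1-\beta)\big)+\big((1-\alpha):e^u\beta\big)\le\alpha+e^u\beta.$$

For (iii), apply (3.4) with $\Phi=\Phi_{t,x}$, $A=p(x)\rho$ and $B=e^uq(x)\sigma$. Integrate over $x$, minimize over $z_0+z_1=z$, and take traces. By (3.3),
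$$\tilde F(u)\ge\sum_i\int(a_ip:e^ub_iq)\,d\mu=\sum_{a_ib_i>0}(a_i:e^ub_i)\,K(u-u_i).\qquad∎$$

**THEOREM 2.** *Suppose that $J=\int(p-q)\log(p/q)\,d\mu$ is finite. If a $D$-level algorithm has $\alpha_n\le\alpha$ and $\beta_n\le\beta$, where $0<\alpha,\beta<\frac14$, then*
$$\log\frac1{4\alpha}\,\log\frac1{4\beta}\ \le\ nD\int_{-\infty}^\infty\log\frac1{K(u)}\,du\ \le\ \frac{nDJ}V.\tag{3.5}$$

PROOF. Let $F_t$ correspond to $\rho_t,\sigma_t$. Then $F_0(u)=e^u/(1+e^u)$, and every $F_t$ is positive since $K\ge V>0$. Since $K\le1$, part (iii) of the lemma gives
$$\log\frac{F_t(u)}{F_{t+1}(u)}\le\sum_i\log\frac1{K(u-u_i)}.$$
There are at most $D$ terms, and their integrals over the line do not depend on the $u_i$. Hence the integral of $\log(F_0/F_n)$ over any bounded interval is at most the middle member of (3.5).

Put $a=\log(1/4\alpha)$ and $b=\log(1/4\beta)$. We have $F_0\ge\frac12\min(1,e^u)$, and $F_n\le2\max(\alpha,e^u\beta)$ by (ii). Thus
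$$\log\frac{F_0(u)}{F_n(u)}\ge\min(0,u)+\min(a,b-u).$$
The integral of the right side over $[-a,b]$ is $ab$. This proves the first inequality.

For the second, substitute $\lambda=1/(1+e^u)$. Then
$$1-K(u)=\lambda(1-\lambda)\int\frac{(p-q)^2}{\lambda p+(1-\lambda)q}\,d\mu,\qquad |du|=\frac{d\lambda}{\lambda(1-\lambda)},$$
so that $\int(1-K)\,du=J$. Finally, $\log(1/K)\le(1-K)/V$. ∎

The bound of [14] quoted in Section 1 follows by taking diagonal $2\times2$ matrices. An area argument of another kind, for ordered classical states, is used in [15].

**4. The two-level case.** For a single qubit more can be said. It can be accurate at time $n$ only if it has been inaccurate earlier.

**THEOREM 3.** *Suppose that $P\ne Q$, and that $\int q^3p^{-2}\,d\mu$ and $\int p^3q^{-2}\,d\mu$ are finite. There is a constant $c>0$, depending only on $P,Q$, such that every two-level algorithm satisfies*
$$e_n\sum_{t=0}^ne_t\ge c\qquad\text{for all }n.\tag{4.1}$$
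*The least error of a two-level algorithm designed for a given $n$ is of order $1/n$. There is a single two-level algorithm with $e_n=O(n^{-1/2})$, and there is none with $e_n=o(n^{-1/2})$.*

PROOF. When $\rho_t\ne\sigma_t$, the lemma allows us to write
$$\rho_t=(1-a)v_0v_0^*+a\,v_1v_1^*,\qquad\sigma_t=b\,v_0v_0^*+(1-b)v_1v_1^*,\qquad a+b<1.$$
Put $S_t=a+b$ and $\gamma_t=|v_0^*v_1|^2$. When $\rho_t=\sigma_t$, put $S_t=1$ and $\gamma_t=0$. The trace distance between the states is $(1-S_t)\sqrt{1-\gamma_t}$, whence
$$2e_t\ge1-(1-S_t)\sqrt{1-\gamma_t}\ge\max(S_t,\gamma_t/2).\tag{4.2}$$
Also $S_t/2\le F_t(0)\le S_t$, so the lemma gives
$$S_{t+1}\ge VS_t/2.\tag{4.3}$$

Suppose $S_t\le\frac12$ and $S_{t+1}<1$. Write $\gamma=\gamma_{t+1}$. Let $\Pi_0,\Pi_1$ project onto the orthogonal complements of the two vectors belonging to time $t+1$. Then $(1-\gamma)S_{t+1}=\operatorname{tr}\Pi_0\rho_{t+1}+\operatorname{tr}\Pi_1\sigma_{t+1}$. With $\Phi_x=\Phi_{t+1,x}$, this becomes
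$$\begin{aligned}(1-\gamma)S_{t+1}={}&\int\operatorname{tr}\big[\big((1-a)p\,\Pi_0+bq\,\Pi_1\big)\Phi_x(v_0v_0^*)\big]\,d\mu\\&+\int\operatorname{tr}\big[\big(ap\,\Pi_0+(1-b)q\,\Pi_1\big)\Phi_x(v_1v_1^*)\big]\,d\mu.\end{aligned}\tag{4.4}$$

For $y>0$ and $z\ge0$, the matrix $y\Pi_0+z\Pi_1$ has trace $y+z$ and determinant $yz(1-\gamma)$. Its larger eigenvalue $\lambda$ satisfies $\max(y,z)\le\lambda\le y+z$ and $(\lambda-y)(\lambda-z)=yz\gamma$. If $z\le y/2$, then $\lambda-y\le2z\gamma$. Otherwise $\lambda-y\le z\le2z^2/y$. In both cases the smaller eigenvalue is
$$(1-\gamma)\frac{yz}\lambda\ge(1-\gamma)\Big(z-\frac{2\gamma z^2}y-\frac{2z^3}{y^2}\Big).$$
Use this in the first integral of (4.4) with $y=(1-a)p$ and $z=bq$, and symmetrically in the second. The moment assumptions give
$$S_{t+1}\ge S_t-CS_t^2(\gamma_{t+1}+S_t).$$
There is therefore a constant $S_*\in(0,\frac12)$ such that, whenever $S_t,S_{t+1}\le S_*$,
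$$1/S_{t+1}\le1/S_t+C(\gamma_{t+1}+S_t).$$
Consider the last time $t\le n$ at which $S_t>S_*$; there is one, since $S_0=1$. Use (4.3) for the step following it, and the last inequality for all later steps. By (4.2) and $e_0=\frac12$, we obtain $1/S_n\le C\sum_{t\le n}e_t$. Another use of (4.2) proves (4.1).

It follows that $e_n\ge c/(n+1)$, which matches (1.3). It also follows that $e_n=o(n^{-1/2})$ is impossible, since the left side of (4.1) would then tend to zero.

To attain $n^{-1/2}$, divide the observations into blocks of lengths $1,2,3,\dots$. In the $k$th block use (2.1) with $\eta=k^{-1/2}$, turning the qubit through $\eta g(X_t)/(k\Delta)$ at each observation, where $g$ is as in (1.2). Under $H_1$, the total angle $\omega$ has mean $\eta$ and variance $O(k^{-2})$, and $|\omega|\le\eta/\Delta$. For large $k$, the transition $1\to0$ has probability at most $C/k^2$, and the transition $0\to1$ has probability at least $3/k$. The error $\epsilon_k$ at the end of the block thus satisfies
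$$\epsilon_k\le(1-3/k)\,\epsilon_{k-1}+C/k^2,$$
and induction gives $\epsilon_k=O(1/k)$. A reading inside a block adds $O(\eta^2)=O(1/k)$. The same holds under $H_0$. Since the $n$th observation lies in a block with $k$ of order $\sqrt n$, the proof is complete. ∎

**5. The number of observations required.** We now make no moment assumption, and we allow $P$ and $Q$ to have singular parts. Let $\ell=\log(q/p)$, with values in $[-\infty,\infty]$, and define
$$\tau(r)=P\{\ell\le-r\}+Q\{\ell\ge r\},\qquad W(R)=h^2+\sup_{1\le r\le R}r\,\tau(r).\tag{5.1}$$
The first term of $W$ measures weak evidence, which a qubit can accumulate. The second measures rare strong evidence, which can be counted. Let $N(\delta,D)$ be the least $n$ for which some $D$-level algorithm has $\alpha_n,\beta_n\le\delta$.

**THEOREM 4.** *There are absolute constants $c,C$ with the following property. Let $0<h^2\le\frac12$, $0<\delta\le\frac18$ and $D\ge2$. Put $L=\log(1/\delta)$ and $R=\max(1,L/D)$. Then*
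$$N(\delta,D)\ge c\,\frac{LR}{W(R)}.\tag{5.2}$$
*If $D\ge C\log^*L$, then also*
$$N(\delta,D)\le C\,\frac{LR}{W(R)},\tag{5.3}$$
*and this is attained by a memory that is classical apart from at most one qubit.*

PROOF. All constants in this proof are absolute. Write $W=W(R)$. The variable $Z=e^{\ell/2}-1$ satisfies
$$E_PZ=-h^2,\qquad E_PZ^2\le2h^2,\qquad\min(\ell^2,1)\le CZ^2.\tag{5.4}$$
These relations, and their counterparts under $Q$, show that $\tau(1)\le Ch^2$.

*The lower bound.* Even with unlimited memory, the Cauchy–Schwarz inequality gives
$$\alpha_n+\beta_n\ge\int\min(p^{\otimes n},q^{\otimes n})\ge\tfrac12(1-h^2)^{2n}.\tag{5.5}$$
Hence errors at most $\delta$ require $n\ge L/(12h^2)$. This proves (5.2) for $R\le3$. Assume henceforth that $R>3$, so that $L=RD>6$.

Group the observations into blocks of length $m=\max(1,\lfloor c_0/h^2\rfloor)$, where $c_0\le\frac12$ is a small constant. Then $c_0/2\le mh^2\le\frac12$. Put $w=mW$, and note that $w\ge c_0/2$. Let $\Lambda$ be the log likelihood ratio of a block. We claim that
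$$P^m\{\Lambda\le-r\}+Q^m\{\Lambda\ge r\}\le Cw/r,\qquad1\le r\le R.\tag{5.6}$$

For $m=1$ this follows from the definition of $W$. For $m>1$, let $Y$ be $\ell$ truncated to $[-r,1]$. Considering separately $|\ell|\le1$ and $|\ell|>1$ shows that $Y\ge2Z-CrZ^2$. By (5.4),
$$E_PY\ge-Crh^2,\qquad E_PY^2\le Ch^2+2\int_1^rs\,\tau(s)\,ds\le CrW.$$
Choose $c_0$ so that $mE_PY\ge-r/2$. Outside an event of probability at most $m\tau(r)\le w/r$, the variable $\Lambda$ is at least the sum of the $m$ truncated variables. By Chebyshev's inequality, that sum is at most $-r$ with probability at most $Cw/r$. The argument under $Q$ is symmetric, and (5.6) follows.

Regard each block as one observation, and let $K$ now be the function (3.2) for $P^m,Q^m$. By (5.5), $K\ge\frac12(1-mh^2)^2\ge\frac18$. If $2\le r\le R$ and $u\ge r$, then
$$K(u)\ge E_{P^m}\frac1{1+e^{-u-\Lambda}}\ge P^m\{\Lambda>-r/2\}\,(1-e^{-r/2})\ge1-Cw/r.$$
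For $u\le-r$, use $Q^m$ in the same way. Since $K$ and $w$ are bounded below, we conclude that
$$\log\frac1{K(u)}\le C\min(1,w/r)\qquad\text{for }|u|\ge r,\quad0<r\le R.\tag{5.7}$$

We next describe the shape of a function $F\not\equiv0$ from the lemma. Its nonzero terms are
$$a_i:e^ub_i=\frac{\min(a_i,e^ub_i)}{1+e^{-|u-u_i|}}.$$
On each of the intervals into which the $u_i$ divide the line, the sum of the numerators has the form $A+e^uB$, with constants $A,B\ge0$. On the two unbounded intervals one of $A,B$ is zero. Call the points $u_i$, together with the points $\log(A/B)$ for the bounded intervals, the *knots* of $F$. There are at most $2D$ knots. On an open interval $I$ containing no knot,
$$\big|\log F(u)-\max(\log A,\,u+\log B)\big|\le2e^{-d(u)},\tag{5.8}$$
where $d(u)$ is the distance from $u$ to the ends of $I$. The maximum in (5.8) is affine on $I$, with slope $0$ or $1$.

Let $F$ and $\tilde F$ belong to the beginning and end of a block, and put $G=\log(F/\tilde F)$. Cut $[-L,L]$ at the knots of both functions and at the multiples of $R$. This gives at most $6D$ intervals. Let $I$ be one of them, of length $s\le R$. By (5.8), $G$ differs on $I$ by at most $4e^{-d(u)}$ from an affine function $G_0$ of slope $0$ or $\pm1$. In particular, $\int_I|G-G_0|\le8$. By part (iii) of the lemma, $G\le\log8$ everywhere, and by (5.7), $G\le Cw/s$ at the midpoint of $I$.

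If the slope is $\pm1$, the bound $G_0\le4+\log8$ gives $\int_IG_0\le\frac12(4+\log8)^2$. If the slope is $0$, the bound at the midpoint gives $\int_IG_0\le Cw+4se^{-s/2}$. In either case $\int_IG\le Cw$. Hence
$$\int_{-L}^L\log(F/\tilde F)\,du\le CDw.\tag{5.9}$$

Since $n\ge L/(12h^2)\ge m$, there are at most $2n/m$ blocks, the last being completed with ignored observations if necessary. By part (ii) of the lemma, $\log(F_0/F_n)\ge L-|u|-\log4$. Summing (5.9) over the blocks yields
$$L^2/2\le L^2-2L\log4\le CDnW.$$
This is (5.2).

*The upper bound.* Say that a test has *exponents* $(x,y)$ if one of its errors is at most $e^{-x}$ and the other at most $e^{-y}$. Let $k=100+\lfloor\min(D,L)/10\rfloor$, which is of order $L/R$. We first construct a test with at most $4k+4$ levels, whose length $T$ and exponents satisfy
$$100\le y\le x\le CL,\qquad xy/T\ge ckW.\tag{5.10}$$

Suppose that $W\le C_1h^2$, where $C_1$ is a large constant. By (1.3), a qubit achieves errors at most $1/100$ with $\lceil200/h^2\rceil$ observations. Run this test $2k+1$ times, count the outcomes in a classical register, and take the majority. Each error is at most $2^{2k+1}100^{-k-1}\le e^{-k}$. Thus (5.10) holds with $x=y=k$.

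Suppose instead that $W>C_1h^2$. Then $r\tau(r)\ge W/2$ for some $r\le R$. Since $\tau(r)\le Ch^2$, we have $r\ge8$ if $C_1$ is large enough. By symmetry, assume that the event $B=\{\ell\ge r\}$ has $Q(B)\ge\tau(r)/2$. Note that $P(B)\le e^{-r}Q(B)$. Take $T=\lceil8k/Q(B)\rceil$ observations, and decide $H_1$ if $B$ occurs at least $k$ times. This uses $k+1$ classical states, and
$$\alpha\le\binom TkP(B)^k\le(9e^{1-r})^k\le e^{-rk/2},\qquad\beta\le e^{k-8k(1-1/e)}\le e^{-k}.$$
Thus (5.10) holds with $x=rk/2$ and $y=k$.

It remains to raise both exponents to $L$. We use alternating unanimity rules, in the manner of the AND–OR constructions in [5] and [15]. Run a test $j$ times, and accept a specified hypothesis only if every run accepts it. This needs one additional level, an absorbing one which records a dissent. With the appropriate choice of hypothesis, the effect is
$$(x,y)\longmapsto(x-\log j,\ jy),\qquad T\longmapsto jT.\tag{5.11}$$

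As long as $e^{\sqrt x}\le4L$, apply (5.11) with $j=\lceil e^{\sqrt x}/y\rceil\le e^{\sqrt x}$, and take the new exponents to be
$$\tilde x=jy\in[e^{\sqrt x},2e^{\sqrt x}],\qquad\tilde y=x-\sqrt x.$$
The ratio $xy/T$ is multiplied by $1-x^{-1/2}$. Since $x\ge100$ and $\tilde x\ge4x$, the product of all these factors is at least $\frac45$. Two steps carry $x$ to at least $e^x$, so there are $O(\log^*L)$ steps. At the end, $90\le y\le x\le CL$ and $e^{\sqrt x}>4L$.

Now apply (5.11) with $j=\lceil2L/y\rceil$, obtaining exponents $(x/2,2L)$. Apply it once more, with the roles reversed and $j=\lceil2L/x\rceil$, obtaining exponents $(L,L)$. The total number of observations is at most
$$\frac{CTL^2}{xy}\le\frac{CL^2}{kW}\le\frac{CLR}W.$$
The number of levels is $4k+O(\log^*L)\le0.4D+O(\log^*L)$, which is at most $D$ under the stated assumption. ∎

EXAMPLE 2. For coins of bias $\frac12\pm\epsilon$, or for normal distributions of unit variance and means $\pm\epsilon$, with $0<\epsilon\le\frac14$, the function $W$ is of order $\epsilon^2$ for all $R$. Thus, for $D\ge C\log^*L$,
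$$N(\delta,D)\asymp\epsilon^{-2}\,(L+L^2/D).$$
The same formula, with $h$ in place of $\epsilon$, holds in Theorem 4 whenever $|\ell|$ is bounded, with constants depending on the bound.

EXAMPLE 3. Let a fixed pair with $h^2\le\frac12$ have $\tau(r)\asymp r^{-s}$, where $0<s<1$. Then $J=\infty$, and Theorem 2 does not apply. Theorem 4 gives $N\asymp L^{1+s}D^{-s}$ for $C\log^*L\le D\le L$.

The observations may themselves be quantum. Suppose each step allows one use of an unknown finite-dimensional channel, either $\mathcal N_0$ or $\mathcal N_1$. The input may be entangled with the memory, and any operations are allowed within the step, but only $D$ levels in all survive to the next. Receiving a copy of an unknown state is the case of trivial input. By the *support* of a channel we mean that of its Choi matrix. Let $e^*(n,D)$ be the infimum of $e_n$ over all $D$-level algorithms.

**COROLLARY.** *Fix either two distinct distributions with $J<\infty$, or two distinct finite-dimensional channels with the same support. There are constants $c,C$, depending on the pair, such that for all large $n$ and all $D\ge C\log^*n$,*
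$$c\min(n,\sqrt{Dn}\,)\le\log\frac1{e^*(n,D)}\le C\min(n,\sqrt{Dn}\,).\tag{5.12}$$
*The right inequality holds for all $D\ge2$. For two finite-dimensional channels with different supports, one classical bit gives exponential convergence.*

PROOF. For distributions, the right inequality follows from (3.5) and (5.5). For the left, use the majority test of the preceding proof, followed by the unanimity rules. This construction needs only $h>0$, and it achieves error $e^{-L}$ with $O((L+L^2/D)/h^2)$ observations.

For channels we use a classical simulation, as in [8]. Equality of supports gives a number $\lambda\in(0,1)$ for which
$$\mathcal M_0=\frac{\mathcal N_0-\lambda\mathcal N_1}{1-\lambda},\qquad\mathcal M_1=\frac{\mathcal N_1-\lambda\mathcal N_0}{1-\lambda}$$
are channels. Then
$$\mathcal N_0=\frac{\mathcal M_0+\lambda\mathcal M_1}{1+\lambda},\qquad\mathcal N_1=\frac{\lambda\mathcal M_0+\mathcal M_1}{1+\lambda}.$$
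Each step of an algorithm is linear in the unknown channel. It therefore has the form (1.1), for a coin of bias $\lambda/(1+\lambda)$ or $1/(1+\lambda)$. This gives the right inequality. For the left, prepare the Choi state at each step and apply a fixed measurement whose outcome distributions differ under the two hypotheses.

If the supports differ, some measurement of the Choi state has an outcome that is possible under just one hypothesis. One bit records whether it has occurred. ∎

**6. Concluding remarks.** Quantum memory changes the answer to the question of how small a learning machine can be. The extra state required in [11] is unnecessary, and under the divergence condition of Theorem 1 the memory need only be large enough to hold the decision. Its effect on high reliability is more limited. For the pairs in (5.12), exponential convergence requires $\log_2n-O(1)$ qubits. Throughout the range of Theorem 4, one qubit with a classical register is within a constant factor, in observations, of the best fully quantum memory of the same size.

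The two bounds of Theorem 4 have been matched only for $D\ge C\log^*L$. For a fixed pair with $J<\infty$, little is lost with as few as five levels. Let $L$ be a large integer, put $s=\lceil\log L\rceil$, and begin with a qubit test having errors at most $s^{-2}$. Three alternating applications of (5.11), with $j=s,L,L$, give the successive error bounds
$$(s^{-2s},\,s^{-1}),\qquad(Ls^{-2s},\,s^{-L}),\qquad(e^{-L},\,e^{-L}).$$
They use $O(L^2\log^3L)$ observations. Hence, for every fixed $D\ge5$,
$$c\sqrt n\,(\log n)^{-3/2}\le\log\frac1{e^*(n,D)}\le C\sqrt n.$$
We have not closed this logarithmic gap, nor found the rates for three and four levels.

**REFERENCES**

[1] Aaronson, S. and Drucker, A. (2011). Advice coins for classical and quantum computation. *Proc. 38th ICALP*, 61–72.

[2] Anderson, W. N. and Duffin, R. J. (1969). Series and parallel addition of matrices. *J. Math. Anal. Appl.* **26** 576–594.

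[3] Ben-Or, M. and Cleve, R. (1992). Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* **21** 54–58.

[4] Braverman, M., Garg, S. and Zamir, O. (2021). Tight space complexity of the coin problem. *Proc. 62nd FOCS*; ECCC TR21-083.

[5] Brody, J. and Verbin, E. (2010). The coin problem and pseudorandomness for branching programs. *Proc. 51st FOCS*, 30–39.

[6] Cover, T. M. (1969). Hypothesis testing with finite statistics. *Ann. Math. Statist.* **40** 828–835.

[7] Cover, T. M., Freedman, M. A. and Hellman, M. E. (1976). Optimal finite memory learning algorithms for the finite sample problem. *Information and Control* **30** 49–85.

[8] Demkowicz-Dobrzański, R., Kołodyński, J. and Guţă, M. (2012). The elusive Heisenberg limit in quantum-enhanced metrology. *Nature Communications* **3** 1063.

[9] Hellman, M. E. and Cover, T. M. (1970). Learning with finite memory. *Ann. Math. Statist.* **41** 765–782.

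[10] Hirschler, P. and Cover, T. M. (1975). A finite memory test of the irrationality of the parameter of a coin. *Ann. Statist.* **3** 939–946.

[11] Koplowitz, J. (1975). Necessary and sufficient memory size for $m$-hypothesis testing. *IEEE Trans. Inform. Theory* **21** 44–46.

[12] Li, J.-S. and Khaneja, N. (2006). Control of inhomogeneous quantum ensembles. *Phys. Rev. A* **73** 030302.

[13] Matsumoto, K. (2013). A new quantum version of $f$-divergence. arXiv:1311.4722.

[14] Tay, W. P., Tsitsiklis, J. N. and Win, M. Z. (2008). On the subexponential decay of detection error probabilities in long tandems. *IEEE Trans. Inform. Theory* **54** 4767–4771.

[15] Wu, Z., Wang, Z. and Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.
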